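# Lower Bounds for Averages of Bernstein Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid estimator of Petrone and Wasserman fits a Bernstein density of every order by maximum likelihood and averages the fits. One reason offered for averaging was that no single order suits a spatially inhomogeneous density. We give lower bounds that hold for all averaging weights at once, even weights chosen with knowledge of the true density. Throughout, the true density is bounded away from zero and infinity, and the loss is Hellinger distance.

For a Hölder continuous density and $0<\rho<1/2$, some average converges at rate $n^{-\rho}$ if and only if a single fit of nonrandom order does. This happens exactly when a truncated Legendre series estimator attains that rate in $L_2$. For a density of bounded variation with an interior jump, the best average has exact rate $n^{-1/4}(\log n)^{1/8}$. It is therefore slower than Vitale's estimator, which uses bin frequencies in place of maximum likelihood.

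Finally, for Hölder densities whose polynomial approximation error decays like a power of the degree, we find the exact rates of the AIC and BIC hybrids. Both lose a power of $n$ against the best single fit.

## 1 Introduction

A *Bernstein density* of order $k$ is a mixture $\sum_{j=0}^{k-1}w_j\beta_{j,k}$, where $\beta_{j,k}$ is the beta density with parameters $(j+1,k-j)$. Let $\mathcal B_k$ be the set of these mixtures. Given an i.i.d. sample $X_1,\dots,X_n$ from a density $f_0$ on $[0,1]$, let $\hat f_k$ be any maximizer of the likelihood over $\mathcal B_k$. As a substitute for the predictive density of a Bernstein prior (Petrone, 1999), Petrone and Wasserman (2002) proposed the *hybrid estimator*

$$f_\gamma=\sum_{k=1}^\infty\gamma_k\hat f_k,\qquad \gamma_k\ge0,\quad\sum_k\gamma_k=1,\tag{1}$$

with

$$\gamma_k\propto\exp\Big\{\sum_{i=1}^n\log\hat f_k(X_i)-\ell\,(k-1)\Big\}.\tag{2}$$

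Here $\ell=1$ for AIC and $\ell=(\log n)/2$ for BIC. They suggested that averaging might cope with a density that needs different resolutions in different places. They examined the estimator by simulation and left its theory open.

We determine how much averaging can achieve. Let $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and define

$$H_n=\inf_\gamma d_H(f_0,f_\gamma).$$

The infimum runs over all weights in (1), separately for each sample. A lower bound on $H_n$ thus covers every rule for selecting or weighting the orders, including rules that know $f_0$. Let $E_m$ be the $L_2$ distance from $f_0$ to the polynomials of degree at most $m$. For $f_0$ bounded away from zero and infinity we prove the following.

(i) If $f_0$ is Hölder continuous, with any exponent, and $s>0$, then $H_n=O_P(n^{-s/(2s+1)})$ if and only if $E_m=O(m^{-s})$. In that case one fit of nonrandom order already has this rate. If $E_m\asymp m^{-s}$, the rate is exact.

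(ii) If $f_0$ has bounded variation and an interior jump, then $H_n$ has exact order $n^{-1/4}(\log n)^{1/8}$. The estimator of Vitale (1975) and Tenbusch (1995), whose mixing weights are bin frequencies, attains $n^{-1/4}$.

(iii) If $f_0$ is Hölder continuous and $E_m\asymp m^{-s}$, then the AIC hybrid has exact rate $(n\log n)^{-s/(2s+2)}$ and the BIC hybrid has exact rate $n^{-s/(2s+2)}$.

The condition in (i) is the one under which a truncated Legendre series estimator attains the same rate. In this sense averaging provides no spatial adaptation.

Earlier work on likelihood methods in this model gives upper bounds. Ghosal (2001) obtained the rate $n^{-1/3}$, up to logarithms, for the posterior and the sieve estimator at twice differentiable densities; see also Walker, Lijoi and Prünster (2007). Kruijer and van der Vaart (2008) obtained the exponent in (iii) as an upper bound for the posterior, for Hölder smoothness $s\le2$. Guan (2016) studied maximum likelihood under higher smoothness. We know of no earlier lower bound for averages of these fits.

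For linear density estimators, characterizations like (i) go back to Kerkyacharian and Picard (1993), and lower bounds under inhomogeneous smoothness appear in Donoho, Johnstone, Kerkyacharian and Picard (1996). Those arguments do not apply here. The fit $\hat f_k$ is nonlinear, and constrained maximum likelihood estimators can adapt locally, as the Grenander estimator does (Birgé, 1989). Moreover, the errors of different orders might cancel, and the orders in (1) are unbounded. Our proofs rest on inequalities for $\hat f_k$ that hold for every sample, and on a recursion showing that a good average puts little weight on high orders.

Sections 2 and 3 contain the tools, and section 4 contains the recursion. Results (i), (ii) and (iii) are proved in sections 5, 6 and 7. Section 8 gives examples.

## 2 Bernstein densities and polynomials

We assume throughout that $a\le f_0\le1/a$ for some $a>0$. We write $P_0$ for the true law, $P_n$ for the empirical law, and

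$$\lambda=\log n,\qquad \epsilon_k=(k\lambda)^{1/4}n^{-1/2},\qquad\Delta_k=\min_{g\in\mathcal B_k}d_H(f_0,g).$$

The sample size is taken large, and "w.h.p." means on an event whose probability tends to one. Positive constants $c,C$ may change from line to line and may depend on $f_0$ and on fixed parameters. The norms $\|\cdot\|_p$ refer to Lebesgue measure on $[0,1]$. Expanding $f-f_0$ in powers of $\sqrt f-\sqrt{f_0}$ shows that, for any density $f$ and bounded $\tau$,

$$\Big|\int\tau(f-f_0)\Big|\le2(P_0\tau^2)^{1/2}d_H(f_0,f)+\|\tau\|_\infty d_H^2(f_0,f).\tag{3}$$

Let $\Pi_m$ be the polynomials of degree at most $m$, and let $\varphi_j$ be the orthonormal Legendre polynomials on $[0,1]$. We use three classical facts.

(a) $|\varphi_j(x)|\le\min\{\sqrt{2j+1},\,C(x(1-x))^{-1/4}\}$ (Szegő, 1975, chapter 7). In particular $\|q\|_\infty\le(m+1)^2\|q\|_1$ on $\Pi_m$.

(b) For $q\in\Pi_m$ and $p\in\{1,\infty\}$, the Markov and Bernstein inequalities hold (Ditzian and Totik, 1987, chapter 8):

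$$\|q'\|_p+\|x(1-x)q''\|_p\le Cm^2\|q\|_p,\qquad\|\sqrt{x(1-x)}\,q'\|_p\le Cm\|q\|_p.\tag{4}$$

(c) Fix a smooth nonincreasing $v$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. The operators $V_mf=\sum_jv(j/m)(\int f\varphi_j)\varphi_j$ are uniformly bounded on $L_1$ and $L_\infty$ (Dai and Xu, 2013, section 2.6, applied to zonal functions on the two-sphere). By Jackson's theorem, if $f_0$ is Hölder with exponent $\alpha$, then

$$\|f_0-V_mf_0\|_\infty\le Cm^{-\alpha}.\tag{5}$$

The *coefficients of degree $N$* of $q\in\Pi_N$ are the numbers $u_j$ in $q=\sum_ju_j\binom Njx^j(1-x)^{N-j}$. Put $[q]_N=\max_j|u_j|$. This is nonincreasing in $N$ and at least $\|q\|_\infty$. The set $\mathcal B_k$ consists of the densities with nonnegative coefficients of degree $k-1$, and its members are bounded by $k$. Nonnegativity of coefficients is preserved by products, with degrees adding. In particular $\mathcal B_k\subset\mathcal B_{k+1}$. We write $x=(1-\cos\theta_x)/2$ with $\theta_x\in[0,\pi]$.

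The next two lemmas bound $\mathcal B_k$ from outside and from inside. It will be essential that both have the same leading exponent.

**Lemma 1** *For $f\in\mathcal B_k$ and $m\ge1$ there is $q\in\Pi_{\min(m,k-1)}$ with*

$$\|f-q\|_1\le C\log(2k)\,(1+m^2/k)\,e^{-m^2/(2k)}.$$

*In particular, if $k\le n^2$ and $m\ge5\sqrt{k\lambda}$, then $\|f-q\|_\infty\le n^{-4}$.*

**Proof.** Assume $m<k-1$, and let $F(\theta)=f((1-\cos\theta)/2)$. At the complex angle $\theta+iy$ we have $|x|=(\cosh y-\cos\theta)/2$ and $|1-x|=(\cosh y+\cos\theta)/2$. Since the coefficients of $f$ are nonnegative and $\cosh y\le e^{y^2/2}$,

$$|F(\theta+iy)|\le e^{ky^2/2}f\Big(\frac12-\frac{\cos\theta}{2\cosh y}\Big).\tag{6}$$

Let $G(\theta)=F(\theta)\sin\theta=\sum_{|j|\le k}c_je^{ij\theta}$ and $y=m/k$. Where $|\sin\theta|\ge y$, use $|\sin(\theta-iy)|\le C|\sin\theta|$ and $\int f=1$. On the remaining set, of length at most $Cy$, use $|\sin(\theta-iy)|\le Cy$ and $f\le k$. This gives

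$$I:=\int_{-\pi}^\pi|G(\theta-iy)|\,d\theta\le C(1+ky^2)e^{ky^2/2}.$$

By the $L_1$ bound for the Dirichlet kernel, each block $\sum_{j=m+2}^Jc_je^{jy}e^{ij\theta}$ has $L_1$ norm at most $CI\log(2k)$. Summation by parts then bounds the $L_1$ norm of $\sum_{j\ge m+2}c_je^{ij\theta}$ by $CI\log(2k)e^{-my}$. The negative frequencies are the complex conjugates.

The remaining part of $G$ is odd and of degree at most $m+1$, so it equals $q(x)\sin\theta$ with $q\in\Pi_m$. The first claim follows from $dx=\frac12\sin\theta\,d\theta$, and the second from (a). $\diamond$

**Lemma 2** *If $q\in\Pi_m$ and $m\le N$, then*

$$[q]_N\le2\Big(1+\frac m{\sqrt N}\Big)\exp\Big\{\frac{m^2}{2N}+\frac{m^4}{5N^3}\Big\}\|q\|_\infty\le Ce^{m^2/N}\|q\|_\infty.$$

**Proof.** Let $\|q\|_\infty=1$. Since $u_0=q(0)$ and $u_N=q(1)$, take $0<j<N$. Put $p=j/N$ and $r=p/(1-p)$. We have

$$Q(z):=(1+z)^Nq\Big(\frac z{1+z}\Big)=\sum_{l=0}^Nu_l\binom Nlz^l.$$

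On $|z|=r$ write $z=-w^2$, with $w=\sqrt re^{i\phi}$ and $|\phi|\le\pi/2$. For $x=z/(1+z)$ we get $1-2x=(\omega+\omega^{-1})/2$, where $\omega=(1+w)/(1-w)$ and $|\omega|\ge1$. The maximum principle gives $|q(x)|\le|\omega|^m$. Hence, with $t=2\sqrt{p(1-p)}\cos\phi$,

$$|Q(z)|\le|1+w|^{N+m}|1-w|^{N-m}=(1+r)^N(1+t)^{(N+m)/2}(1-t)^{(N-m)/2}.$$

Let $\mu=m/N$ and

$$\Psi=\tfrac12\{(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\}\le\mu^2/2+\mu^4/5.$$

By Pinsker's inequality for Bernoulli laws, $|Q(z)|\le(1+r)^Ne^{N\Psi-N(t-\mu)^2/2}$. Put $A=2\sqrt{Np(1-p)}$. Cauchy's formula and $\cos\phi\ge1-2|\phi|/\pi$ give

$$|u_j|\binom Njp^j(1-p)^{N-j}\le e^{N\Psi}\int_0^1e^{-(Ay-m/\sqrt N)_+^2/2}\,dy\le e^{N\Psi}\,\frac{m/\sqrt N+\sqrt{\pi/2}}A.$$

By Stirling's bounds, the binomial probability on the left is at least $1/(\sqrt2A)$. $\diamond$

The following consequence is in the spirit of Lorentz (1963), who studied approximation by polynomials with positive coefficients.

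**Lemma 3** *If $f_0$ is Hölder continuous, then for all large $k$ there is $g\in\mathcal B_k$ with $a/2\le g\le2/a$ and $\|f_0-g\|_2\le E_{c\sqrt{k\log k}}$. In particular $\Delta_k\le CE_{c\sqrt{k\log k}}$.*

**Proof.** Let $\alpha$ be the Hölder exponent and $N=k-1$. Take the largest $J$ with $4^{J+1}\le(\alpha/8)k\log k$, and put $g=V_{2^J}f_0$. Then $\int g=1$, and the stated bounds follow from (5) and the definition of $V_m$. It remains to check the signs of the coefficients.

Write $g=V_{2^{j_0}}f_0+\sum_{j_0<j\le J}q_j$, where $q_j=(V_{2^j}-V_{2^{j-1}})f_0$. By (5) and Lemma 2, $[q_j]_N\le C2^{-j\alpha}\exp(4^{j+1}/N)$. Splitting the sum at $4^{j+1}=N$ gives

$$\sum_{j_0<j\le J}[q_j]_N\le C2^{-j_0\alpha}+Ck^{-\alpha/4}.$$

Fix $j_0$ so that this is eventually below $a/4$ and $V_{2^{j_0}}f_0\ge3a/4$. The coefficients of a fixed polynomial $q$ are $q(j/N)+O(1/N)$. Those of $g$ are therefore positive for large $k$. $\diamond$

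## 3 Maximum likelihood sieve

We need to know how closely a fit reproduces the empirical distribution. Define

$$R_k(\tau)=\int\tau\hat f_k-P_n\tau,\qquad\operatorname{osc}_\omega\tau(x)=\sup\{|\tau(y)-\tau(x)|:|\theta_y-\theta_x|\le\omega\}.$$

**Theorem 1** *The following hold for every sample in $(0,1)$ and every $k\ge2$.*

*(a) For $\tau\in C^2[0,1]$, $|R_k(\tau)|\le(\|\tau'\|_\infty+\|\tau''\|_\infty)/k$.*

*(b) For continuous $\tau$ and $\omega>0$, $|R_k(\tau)|\le P_n(\operatorname{osc}_\omega\tau)+4ke^{-k\omega^2/32}\|\tau\|_\infty$.*

*(c) If $u(x)=\{1+\kappa(x-x_0)^2\}^{-1}$ with $0\le\kappa\le k-1$, then $\int u\hat f_k\le7P_nu$.*

*(d) Let $g\in\mathcal B_\kappa$, $\kappa\le k$, be positive, with law $G$. Put $h=(\hat f_k-g)/(\hat f_k+g)$ and $\chi^2=\int(\hat f_k-g)^2/(\hat f_k+g)$. Then*

$$d_H^2(\hat f_k,g)\le\chi^2\le2(P_n-G)h,$$

*and for $\tau\in\Pi_{k-\kappa}$,*

$$|R_k(\tau)|\le2[\tau]_{k-\kappa}(P_n-G)h+2|(P_n-G)(\tau h)|.$$

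The proof starts from the gradient condition for mixture likelihoods (Lindsay, 1983): if $p$ has nonnegative coefficients of degree $k-1$, then

$$P_n(p/\hat f_k)\le\int p.\tag{7}$$

This follows by differentiating the likelihood along the segment from $\hat f_k$ to $p/\int p$.

The first part of (d) is a form of the basic inequality for convex models (van de Geer, 1993). Using likelihood equations to compare a fit with $P_n$ is also the approach of Nickl (2007). Multiplicative polynomial perturbations, of the mixing distribution, were used by Zhang and Volgushev (2025) to show that likelihood ratios diverge.

**Proof of Theorem 1.** Let $N=k-1$ and $\hat f_k=\sum_j\hat w_j\beta_j$, where $\beta_j=\beta_{j,k}$. Define $d\nu_j=(\beta_j/\hat f_k)\,dP_n$. Then $P_n=\sum_j\hat w_j\nu_j$, and each $\nu_j$ has mass at most one by (7). So $\nu_j$ is a probability measure whenever $\hat w_j>0$. Fix such a $j$, put $z=j/N$, and let $\mu$ be either $\nu_j$ or the law $\beta_j$.

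Applying (7) to $\beta_j/x$ and $\beta_j/(1-x)$ gives

$$\int\frac{d\mu}x\le\frac kj\quad(j>0),\qquad\int\frac{d\mu}{1-x}\le\frac k{N-j}\quad(j<N),$$

with equality for the beta law. By Jensen's inequality, the mean of $\mu$ lies in $[j/k,(j+1)/k]$. Also,

$$4\int(x-z)^2d\mu\le\int\frac{(x-z)^2}{x(1-x)}\,d\mu=\int\Big\{\frac{z^2}x+\frac{(1-z)^2}{1-x}-1\Big\}d\mu\le\frac1N.\tag{8}$$

Expanding $\tau$ about $z$ and averaging over $j$ proves (a).

For (c), note that $u(y)\le2\{1+\kappa(x-y)^2\}u(x)$ for all $x,y$. With (8) and Jensen's inequality this gives $\int u\beta_j\le\frac52u(z)$ and $\nu_ju\ge\frac25u(z)$.

For (b), we have $\beta_j(x)\le ke^{-NK}$, where $K$ is the Kullback-Leibler divergence from Bernoulli$(z)$ to Bernoulli$(x)$. Comparison with the Hellinger affinity gives

$$K\ge-2\log\cos\{(\theta_x-\theta_z)/2\}\ge(\theta_x-\theta_z)^2/4.$$

By (7), $P_n(1/\hat f_k)\le1$. So both choices of $\mu$ give mass at most $ke^{-k\omega^2/32}$ to $\{|\theta_x-\theta_z|>\omega/2\}$. Now integrate $\tau(y)-\tau(x)$ against the coupling $\sum_j\hat w_j\,\nu_j\otimes\beta_j$.

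For (d), let $\sigma$ have nonnegative coefficients of degree $k-\kappa$, and apply (7) to $\sigma g$. Since

$$g/\hat f_k\ge1-2h,\qquad\hat f_k-g=2gh+\frac{(\hat f_k-g)^2}{\hat f_k+g},$$

we obtain

$$0\le\int\sigma\,\frac{(\hat f_k-g)^2}{\hat f_k+g}\le R_k(\sigma)+2(P_n-G)(\sigma h).$$

Take $\sigma=1$, and then $\sigma=[\tau]_{k-\kappa}\pm\tau$. $\diamond$

To use (d) we need a covering bound. Let $k\le n^2$, and restrict $\mathcal B_k$ to an interval of length $t$ in $\theta$. The restrictions have an $n^{-4}$-net in the supremum norm, drawn from $\mathcal B_k$, whose cardinality has logarithm at most

$$C(1+t\sqrt k)\lambda^2.\tag{9}$$

Indeed, cut the interval into pieces of length at most $k^{-1/2}$. By (6), $|F|\le2k$ on the disc of radius $k^{-1/2}$ about the centre of a piece. The $i$-th Taylor term is therefore at most $2k2^{-i}$ on the piece. It suffices to keep $C\lambda$ terms and round each to accuracy $n^{-5}$.

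Suppose now that a class of functions bounded by one has a $C/n$-net in the supremum norm of cardinality at most $e^D$, where $D\ge\lambda$. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-5}$, every $\phi$ in the class satisfies

$$|(P_n-P_0)\phi|\le C\{(P_0\phi^2)^{1/2}\sqrt{D/n}+D/n\}.\tag{10}$$

**Lemma 4** *Fix $\zeta>0$. The following hold w.h.p.*

*(a) For all $1\le\kappa<k\le n^2$ and all polynomials $\tau$ of degree at most $\min(k-\kappa,\lambda\sqrt k)$,*

$$|R_k(\tau)|\le C[\tau]_{k-\kappa}(\lambda^2\epsilon_k^2+\Delta_\kappa^2).$$

*(b) For all $n^\zeta\le k\le n^{2-\zeta}$, $d_H(f_0,\hat f_k)\le C(\Delta_k+\epsilon_k)$.*

**Proof.** Let $g_\kappa$ be a minimizer in the definition of $\Delta_\kappa$, mixed with the uniform density in proportion $n^{-2}$. Then $g_\kappa\ge n^{-2}$ and $d_H(f_0,g_\kappa)\le\Delta_\kappa+2/n$. With $g=g_\kappa$ in Theorem 1(d), we have $Gh^2\le\chi^2$, so

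$$(P_0h^2)^{1/2}\le\chi+d_H(f_0,g_\kappa).\tag{11}$$

The map $f\mapsto(f-g)/(f+g)$ is $2n^2$-Lipschitz. By (9), inequality (10) applies with $D=C\sqrt k\lambda^2$ to the functions $\tau(f-g)/(f+g)$, where $f\in\mathcal B_k$, $\deg\tau\le\lambda\sqrt k$ and $\|\tau\|_\infty\le1$. A union bound covers all pairs $(\kappa,k)$.

Put $u=\lambda\epsilon_k+\Delta_\kappa$. Combining this with (3) and (11) gives $|(P_n-G)(\tau h)|\le Cu(\chi+u)$ for all such $\tau$. Theorem 1(d) first yields $\chi\le Cu$, and then (a). Part (b) is proved in the Appendix. $\diamond$

## 4 The weights of a good average

For weights $\gamma$ and real $k$, let $\Gamma(k)=\sum_{k'>k}\gamma_{k'}$. The next result says that the noise in the high orders cannot be cancelled by other orders. It assumes no smoothness beyond the stated approximation bounds, and it also holds along subsequences of $n$.

**Theorem 2** *Let $k_0=k_0(n)$ be integers with $n^\zeta\le k_0\le n^{2-\zeta}$ for some $\zeta>0$. Put $\epsilon=\epsilon_{k_0}$ and $\kappa=\lceil k_0/\lambda\rceil$. Suppose that $\Delta_{k_0}=O(\epsilon)$ and $\Delta_\kappa\le\lambda^{O(1)}\epsilon$. Then for every $A,\delta>0$ there is $\delta'>0$ such that, w.h.p., all weights with $d_H(f_0,f_\gamma)\le\delta'\epsilon$ satisfy*

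$$\Gamma(k)\le\delta\,(k_0/k)^{1/4}\qquad\text{for }2k_0\le k\le\lambda^Ak_0.$$

**Proof.** Fix a small $\eta>0$. In this proof the constants $c,C,c_1,c_2$ do not depend on $\eta$. Call a quantity *negligible* if it is $O(n^{-b}\epsilon^2)$ for some $b>0$, which may depend on $\eta$. Note that $\log(1/\epsilon)\asymp\lambda$.

Let $k$ be one of the grid points $(1+8\eta)^ik_0\le\lambda^Ak_0$, $i\ge0$. Put $k^+=(1+8\eta)k$, and define $m$ by

$$e^{-m^2/(2k)}=\epsilon.$$

Then $m/n\asymp\epsilon_k^2$ and $\epsilon\le\epsilon_k\le\lambda^{O(1)}\epsilon$. There are $O(\log\lambda)$ grid points, and each event in Step 1 fails with polynomially small probability. These events and those of Lemma 4 therefore hold simultaneously w.h.p. None of them involves $\gamma$.

*Step 1: a test function built from the noise.* Let $J$ be the set of integers in $((1+\eta)m,(1+2\eta)m]$, and define

$$\psi_j=x^2(1-x)^2\varphi_j,\qquad\xi_j=(P_n-P_0)\psi_j,\qquad\tau=\sum_{j\in J}\xi_j\psi_j.$$

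With $|\xi|^2=\sum_{j\in J}\xi_j^2$, we have $(P_n-P_0)\tau=|\xi|^2$ and $\|\tau\|_2\le|\xi|$. We claim that

$$|\xi|\ge c\sqrt\eta\,\epsilon_k,\qquad\|\tau\|_\infty\le\lambda^{O(1)}\epsilon,\qquad\|\tau'\|_\infty+\|\tau''\|_\infty\le\lambda^{O(1)}k\epsilon,\tag{12}$$

and that $P_0\tau$ is negligible.

By fact (a) of section 2, the $\psi_j$ are uniformly bounded, and the mass of $\varphi_j^2$ near the endpoints is uniformly small. Hence $\|\psi_j\|_2\ge c$. As $\int\psi_j=0$, the variance of $\psi_j(X_1)$ is at least $a\|\psi_j\|_2^2$. The covariance matrix of $(\psi_j(X_1))_{j\in J}$ has norm at most $1/a$. Thus $n|\xi|^2$ has mean at least $c|J|$ and variance at most $C(|J|+|J|^2/n)\le C|J|$. Chebyshev's inequality gives the first bound in (12).

Next write $\tau=x(1-x)\tilde\tau$. For fixed $x$, we have $\tilde\tau(x)=(P_n-P_0)K_x$, where $K_x=\sum_{j\in J}x(1-x)\varphi_j(x)\psi_j$. This function satisfies $\|K_x\|_\infty+\|K_x\|_2^2\le Cm$. Bernstein's inequality on a grid of $Cm^2$ points, together with (4), gives $\|\tilde\tau\|_\infty\le C\sqrt{m\lambda/n}$. The other two bounds in (12) now follow from (4).

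Finally, $\tau$ is orthogonal to the polynomials of degree at most $\lfloor(1+\eta)m\rfloor-4$. By Lemma 1, every Bernstein density $f$ of order at most $k$ satisfies

$$\Big|\int\tau f\Big|\le\lambda^{O(1)}\epsilon^{1+(1+\eta)^2},\tag{13}$$

which is negligible. This applies to the density $g_\kappa$ from the proof of Lemma 4.

Put $t_j=\int\psi_j(f_0-g_\kappa)$ and $T=\sum_{j\in J}t_j\psi_j$, so that $\int\tau(f_0-g_\kappa)=(P_n-P_0)T$. We have $\|T\|_2\le|t|$, $\|T\|_\infty\le C\sqrt m|t|$ and $|t|^2=\int T(f_0-g_\kappa)$. By (3), $|t|\le\lambda^{O(1)}(\epsilon+\sqrt m\epsilon^2)$. The standard deviation of $(P_n-P_0)T$ is therefore at most $\lambda^{O(1)}(\epsilon^2/\sqrt m+\epsilon^3)$. By Chebyshev's inequality, $P_0\tau$ is negligible.

*Step 2: the contribution of each order.* Let $D_{k'}=\int\tau(\hat f_{k'}-f_0)$. If $k'\le k$, then $D_{k'}$ is negligible by Step 1. If $k<k'\le k^+$, then (3) and Lemma 4(b) give $|D_{k'}|\le C|\xi|\epsilon_k$, up to a negligible term.

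If $k'>k^+$, write $D_{k'}=|\xi|^2+R_{k'}(\tau)$. The remainder is negligible uniformly in $k'$, as we check in three ranges.

- If $k^+<k'\le\lambda k$, then $k'-\kappa\ge(1+7\eta)k$. Since $(1+2\eta)^2\le1+5\eta$, Lemma 2 gives $[\tau]_{k'-\kappa}\le\lambda^{O(1)}\epsilon^{1-(1+5\eta)/(1+7\eta)}$. The exponent is positive, so Lemma 4(a) gives the claim.
- If $\lambda k<k'\le\epsilon^{-3/2}k$, then $k'\le n^2$ and $[\tau]_{k'-\kappa}\le C\|\tau\|_\infty$. Lemma 4(a) gives $|R_{k'}(\tau)|\le\lambda^{O(1)}\epsilon^{9/4}$.
- If $k'>\epsilon^{-3/2}k$, then Theorem 1(a) and (12) give $|R_{k'}(\tau)|\le\lambda^{O(1)}\epsilon^{5/2}$.

*Step 3: the recursion.* Suppose that $H=d_H(f_0,f_\gamma)\le\epsilon$. By (3), $\sum_{k'}\gamma_{k'}D_{k'}\le C|\xi|H$ up to a negligible term. By Step 2, again up to a negligible term,

$$\Gamma(k^+)|\xi|^2\le C|\xi|\,\big[H+\epsilon_k\{\Gamma(k)-\Gamma(k^+)\}\big].$$

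Dividing by $C|\xi|$ and using (12),

$$(1+c_1\sqrt\eta)\,\epsilon_k\Gamma(k^+)\le\epsilon_k\Gamma(k)+H+o(\epsilon).$$

Let $U(k)=\epsilon_k\Gamma(k)$. The ratio $\epsilon_{k^+}/\epsilon_k$ is $1+O(\eta)$, while the gain on the left is of order $\sqrt\eta$. For small $\eta$, therefore,

$$U(k^+)\le(1-c_2\sqrt\eta)U(k)+H+o(\epsilon).$$

We iterate from $U(k_0)\le\epsilon$. For small $\eta$, at least $1/(16\eta)$ steps are completed before $2k_0$ is reached, and $U$ grows by a factor less than two between grid points. Hence, for all $2k_0\le k\le\lambda^Ak_0$,

$$U(k)\le2\epsilon\,e^{-c_2/(16\sqrt\eta)}+\frac{2H+o(\epsilon)}{c_2\sqrt\eta}.$$

Choose $\eta$, and then $\delta'\le1$, to make this at most $\delta\epsilon$. $\diamond$

## 5 Hölder continuous densities

**Theorem 3** *Let $f_0$ be positive and Hölder continuous on $[0,1]$, and let $s>0$. Put $r_n=n^{-s/(2s+1)}$ and $k_n=\lceil n^{2/(2s+1)}/\log n\rceil$. The following are equivalent:*

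*(i) $H_n=O_P(r_n)$;*

*(ii) $E_m=O(m^{-s})$;*

*(iii) $d_H(f_0,\hat f_{k_n})=O_P(r_n)$.*

*If $E_m\asymp m^{-s}$, then w.h.p. $cr_n\le H_n\le d_H(f_0,\hat f_{k_n})\le Cr_n$.*

Theorem 2 leaves open the possibility that small weights on high orders repair the bias of the low orders. The next lemma excludes this. It too holds along subsequences.

**Lemma 5** *Let $f_0$ be as in Theorem 3. Let $m_0=m_0(n)$ be integers with $n^\zeta\le m_0\le n^{1-\zeta}$ for some $\zeta>0$, and with $E_{m_0}^2\asymp m_0/n$. Suppose that, for fixed $s,C>0$ and a fixed integer $B$,*

$$E_m\le C(m_0/m)^sE_{m_0}\quad(1\le m\le m_0),\qquad E_{Bm_0}\le E_{m_0}/2.$$

*Then w.h.p. $H_n\ge cE_{m_0}$.*

**Proof.** Let $k_0=\lfloor m_0^2/(250\lambda)\rfloor$, so that $\epsilon=\epsilon_{k_0}\asymp E_{m_0}$. Lemma 3 shows that the hypotheses of Theorem 2 hold. Take the nonrandom test function

$$\tau=V_{Bm_0}f_0-V_{\lfloor m_0/2\rfloor}f_0.$$

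It is orthogonal to $\Pi_{\lfloor m_0/2\rfloor}$. By Parseval's identity and (5), for some $c_1,b>0$,

$$P_0\tau\ge E_{m_0}^2-E_{Bm_0}^2\ge c_1\epsilon^2,\qquad\|\tau\|_2\le C\epsilon,\qquad\|\tau\|_\infty\le n^{-b}.$$

By Chebyshev's inequality, w.h.p. $(P_n-P_0)\tau=o(\epsilon^2)$. We bound $D_k=\int\tau(f_0-\hat f_k)$ in four ranges.

For $k\le2k_0$, Lemma 1 gives $D_k\ge c_1\epsilon^2-n^{-4}$.

By Lemma 2, there is a constant $C_1>2$ such that $[\tau]_{k-k_0}\le n^{-b/2}$ for $k>C_1k_0$. For $2k_0<k\le C_1k_0$, inequality (3) and Lemma 4(b) give $|D_k|\le C_2\epsilon^2$. For $C_1k_0<k\le\lambda^{20}k_0$, Lemma 4(a) with $\kappa=k_0$ gives $D_k=o(\epsilon^2)$ uniformly.

For the last range we show that, w.h.p.,

$$|R_k(\tau)|\le\lambda^4\epsilon^2\qquad\text{for all }k>\lambda^{20}k_0.\tag{14}$$

For $q\in\Pi_d$ and $d\omega\le1$, Fubini's theorem and (4) give

$$\|\operatorname{osc}_\omega q\|_1\le\int|q'(y)|(\omega\sin\theta_y+\omega^2)\,dy\le Cd\omega\|q\|_1.\tag{15}$$

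Consider a block $\rho k_0\le k\le2\rho k_0$, where $\lambda^{20}\le\rho\le\epsilon^{-2}$. Let $\bar\tau$ be $\tau$ truncated at $\pm\rho^{-1/2}$, and put

$$\tau_1=V_{2Bm_0}\bar\tau,\qquad\tau_2=V_{2Bm_0}(\tau-\bar\tau).$$

Then $\tau=\tau_1+\tau_2$, both parts have degree at most $4Bm_0$, and

$$\|\tau_1\|_\infty\le C\rho^{-1/2},\qquad\|\tau_2\|_1\le C\rho^{1/2}\epsilon^2,\qquad\|\tau_2\|_\infty\le C.$$

Lemmas 2 and 4(a) give $|R_k(\tau_1)|\le C\lambda^2\epsilon^2$ throughout the block.

To $\tau_2$ we apply Theorem 1(b) with $\omega=\lambda(\rho k_0)^{-1/2}$. The exponential term is at most $n^{-2}$ for every $k\ge\rho k_0$. By (15), the expectation of $P_n(\operatorname{osc}_\omega\tau_2)$ is at most $C\lambda^{3/2}\epsilon^2$. So this variable exceeds $\lambda^{7/2}\epsilon^2$ with probability $O(\lambda^{-2})$.

A union bound over $O(\lambda)$ blocks proves (14) for $k\le\epsilon^{-2}k_0$. For all larger $k$ at once, take $\rho=\epsilon^{-2}$, $\tau_1=0$ and $\tau_2=\tau$. The required bound on $\|\tau_2\|_1$ then holds because $\|\tau\|_2\le C\epsilon$. This proves (14).

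Apply Theorem 2 with $A=20$, and suppose that $d_H(f_0,f_\gamma)\le\delta'\epsilon$. Then $\Gamma(2k_0)\le\delta$ and $\Gamma(\lambda^{20}k_0)\le\delta\lambda^{-5}$. Summing over the four ranges,

$$\int\tau(f_0-f_\gamma)\ge\{(1-\delta)c_1-C_2\delta-o(1)\}\epsilon^2.$$

By (3), the left side is at most $C\delta'\epsilon^2$. Taking $\delta$ small, and then decreasing $\delta'$, gives a contradiction. $\diamond$

**Proof of Theorem 3.** Lemmas 3 and 4(b) show that (ii) implies $d_H(f_0,\hat f_{k_n})\le Cr_n$ w.h.p. Clearly (iii) implies (i). If $E_m\asymp m^{-s}$, the lower bound is Lemma 5 with $m_0=\lceil n^{1/(2s+1)}\rceil$.

It remains to show that (i) fails when $m^sE_m$ is unbounded. We use the classical device of Pólya peaks. By (5), $E_m\le Cm^{-\alpha}$, so $s>\alpha$. Let $m'$ be a point where $m^sE_m$ exceeds all its earlier values. Let $m_0$ maximize $m^{\alpha/2}E_m$ over $m\ge m'$. Then

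$$m^sE_m\le m_0^sE_{m_0}\quad(m\le m_0),\qquad E_{Bm_0}\le B^{-\alpha/2}E_{m_0}.$$

As $m'\to\infty$ we have $m_0^sE_{m_0}\to\infty$. Put $n=\lceil m_0/E_{m_0}^2\rceil$, so that eventually $cm_0^{1+2\alpha}\le n\le m_0^{2s+1}$. Lemma 5 applies along this subsequence with any $B\ge4^{1/\alpha}$. It gives, w.h.p.,

$$H_n/r_n\ge cE_{m_0}n^{s/(2s+1)}\ge c\,(m_0^sE_{m_0})^{1/(2s+1)}\to\infty.\qquad\diamond$$

**Remark.** The series estimator $\sum_{j\le m}(P_n\varphi_j)\varphi_j$ has mean integrated squared error of order $E_m^2+m/n$. Its minimum over $m$ is $O(r_n^2)$ exactly when (ii) holds.

## 6 Densities with a jump

The Vitale-Tenbusch estimator is $\tilde f_k=\sum_jP_n([j/k,(j+1)/k))\,\beta_{j,k}$. It belongs to $\mathcal B_k$, and Petrone and Wasserman used it as the starting value for computing $\hat f_k$. At a jump, this starting value converges faster than any average of the maximized fits.

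**Theorem 4** *Let $f_0$ have bounded variation and be bounded away from zero. Suppose that $f_0(x_0-)\ne f_0(x_0+)$ for some $x_0\in(0,1)$. Put $k_0=\lceil n/\sqrt{\log n}\rceil$. Then w.h.p.*

$$c\,n^{-1/4}(\log n)^{1/8}\le H_n\le d_H(f_0,\hat f_{k_0})\le C\,n^{-1/4}(\log n)^{1/8},$$

*whereas $d_H(f_0,\tilde f_n)=O_P(n^{-1/4})$.*

**Proof.** Let $S_kf=\sum_j(\int_{j/k}^{(j+1)/k}f)\beta_{j,k}$. For $f=1_{[0,t]}$ we have $0\le S_kf\le1$ and $\int S_kf=t$. By (8) and Chebyshev's inequality,

$$\|S_kf-f\|_1=2\int_t^1S_kf\le2\int_0^t\min\Big\{1,\frac C{k(t-y)^2}\Big\}dy\le Ck^{-1/2}.$$

The density $f_0$ is almost everywhere an integral of such indicators against a finite signed measure. Hence $\Delta_k^2\le\|S_kf_0-f_0\|_1\le Ck^{-1/2}$. Since $\epsilon_{k_0}\asymp k_0^{-1/4}\asymp n^{-1/4}\lambda^{1/8}$, Lemma 4(b) gives the upper bound, and the hypotheses of Theorem 2 hold.

The mean of $\tilde f_k$ is $S_kf_0\le1/a$, so its integrated squared bias is $O(k^{-1/2})$. Stirling's formula gives $\|\beta_{j,k}\|_\infty\le Ck/\sqrt{\min(j+1,k-j)}$. The integrated variance is therefore at most

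$$(ank)^{-1}\sum_j\|\beta_{j,k}\|_\infty\le C\sqrt k/n.$$

Taking $k=n$ proves the last assertion.

For the lower bound, let $k=2k_0$ and $I=\{x:|x-x_0|\le k^{-1/2}\}$. We first show that

$$\int_I|f-f_0|\ge c_1k^{-1/2}\qquad\text{for all }f\in\mathcal B_k.\tag{16}$$

Use the coordinate $t=\log\{x/(1-x)\}$, with $t_0$ corresponding to $x_0$. The function $(1+e^t)^{k-1}f$ is a nonnegative combination of exponentials, hence log-convex. So $(\log f)''\ge-k/4$, and

$$f(t)^2\le e^{kd^2/4}f(t-d)f(t+d).\tag{17}$$

By symmetry, assume that $v_-=f_0(x_0-)<v_+=f_0(x_0+)$. Take $d=c_0k^{-1/2}$, where $0<c_0\le1$ and $e^{c_0^2/4}<v_+/v_-$. For $t_0<t<t_0+d$, the values of $f_0$ at $t-d,t,t+d$ tend uniformly to $v_-,v_+,v_+$. These limits strictly violate (17). So $|f-f_0|\ge c$ at one of the three points. Integrating over $t$ proves (16).

Next apply Theorem 1(c) with $u=\{1+k(x-x_0)^2\}^{-1}$. Since $P_0u\asymp k^{-1/2}$ and $nP_0u\to\infty$, w.h.p. $P_nu\le2P_0u$. On this event,

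$$\int_I|\hat f_{k'}-f_0|\le C_1k^{-1/2}\qquad\text{for all }k'>k.$$

Suppose that $d_H(f_0,f_\gamma)\le\delta'\epsilon_{k_0}$. Theorem 2 gives $\Gamma(k)\le\delta$. The normalized average of the fits of order at most $k$ lies in $\mathcal B_k$, so (16) yields

$$\int_I|f_\gamma-f_0|\ge\{(1-\delta)c_1-C_1\delta\}k^{-1/2}.$$

By (3) with $\tau=1_I\operatorname{sign}(f_\gamma-f_0)$, the left side is at most $C\delta'k^{-1/2}$. This is impossible when $\delta$ and $\delta'$ are small. $\diamond$

## 7 AIC and BIC weights

**Theorem 5** *Let $f_0$ be positive and Hölder continuous on $[0,1]$, with $E_m\asymp m^{-s}$ for some $s>0$. Let $\gamma$ be given by (2), with nonrandom $1\le\ell=\ell_n\le\log n$. Then w.h.p.*

$$c\Big(\frac\ell{n\log n}\Big)^{s/(2s+2)}\le d_H(f_0,f_\gamma)\le C\Big(\frac\ell{n\log n}\Big)^{s/(2s+2)}.$$

*The same bounds hold for the single fit with the largest weight.*

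**Proof.** Let $k_1=\lceil(n/(\ell\lambda^s))^{1/(s+1)}\rceil$ and $r=(k_1\lambda)^{-s/2}$. Then $r$ has the order stated in the theorem, and $nr^2\asymp\ell k_1$. Write $\Lambda(f)=\sum_i\log\{f(X_i)/f_0(X_i)\}$. For the density $g\in\mathcal B_{k_1}$ of Lemma 3, the mean and variance of $\Lambda(g)$ are $O(nr^2)$. Hence w.h.p. $\Lambda(\hat f_{k_1})\ge-C\ell k_1$.

We bound the likelihood from above in the manner of Wong and Shen (1995). For a member $f$ of the net (9), the expectation of $\exp\{\Lambda(f+n^{-4})/2\}$ is at most $\exp\{1-nd_H^2(f_0,f)/2\}$. Markov's inequality and a union bound show that, w.h.p., for all $k\le n^2$,

$$\Lambda(\hat f_k)+nd_H^2(f_0,\hat f_k)\le C\sqrt k\lambda^2\le k/4+C\lambda^4.$$

For $k>n^2$, the left side is at most $n\log(k/a)+2n\le k/4$. Therefore, for every $k$,

$$\gamma_k/\gamma_{k_1}\le\exp\{C_1\ell k_1-\ell k/2-nd_H^2(f_0,\hat f_k)\}.$$

The orders with $\ell k/4+nd_H^2(f_0,\hat f_k)>(C_1+1)\ell k_1$ thus have total weight at most $4e^{-k_1}$, and none of them has the largest weight. The upper bounds follow by convexity of $d_H^2$.

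It also follows that both estimators are within $8e^{-k_1}$ in $L_1$ of $\mathcal B_K$, where $K=\lceil4(C_1+1)k_1\rceil$. Put $m=\lceil5\sqrt{K\lambda}\rceil$ and $\tau=f_0-V_mf_0$. This function is bounded and orthogonal to $\Pi_m$, with $\|\tau\|_2\le Cr$ and $P_0\tau\ge E_{2m}^2\ge cr^2$. By Lemma 1, its integral against either estimator is $O(n^{-4})$. Inequality (3) gives the lower bounds. $\diamond$

## 8 Examples

**Example 1.** A peak: $f_0\propto2-|2x-1|^r$ with $0<r<2$. If $L_j$ is the usual Legendre polynomial on $[-1,1]$, then

$$\int_0^1t^rL_{2j}(t)\,dt=\frac{r(r-2)\cdots(r-2j+2)}{(r+1)(r+3)\cdots(r+2j+1)},$$

whose modulus has order $j^{-r-3/2}$. So $E_m\asymp m^{-r-1/2}$, and Theorems 3 and 5 apply with $s=r+1/2$.

For $r=1$, the best average and the best single fit both have rate $n^{-3/8}$. The AIC hybrid has rate $(n\log n)^{-3/10}$, and the BIC hybrid has rate $n^{-3/10}$. This density consists of two line segments, a standard case in which wavelet thresholding comes within logarithmic factors of $n^{-1/2}$.

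**Example 2.** A step: $f_0=1/2$ on $[0,1/2)$ and $f_0=3/2$ on $[1/2,1]$. By Theorem 4, no weights attain $n^{-1/4}$. Since $E_m=O(m^{-1/2})$ for this density, the Hölder assumption cannot be dropped from Theorem 3.

## 9 Final remarks

For the densities considered here, two separate limitations affect the hybrid estimator. The first comes from the penalty in (2), which charges for $k-1$ parameters although the likelihood gained by fitting noise is at most of order $\sqrt k\log^2n$ for $k\le n^2$. Other weights can remove this loss. The second is that a fit of high order reproduces the noise at its own resolution across the interval, even when that resolution is needed at only one point. Theorems 3 and 4 show that no weights remove this loss.

The results concern rates and leave room for averaging to improve constants. They do not cover densities that vanish. Nor do they cover the Bayesian predictive density, whose components are posterior means and need not satisfy (7).

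## APPENDIX

**Proof of Lemma 4(b).** Let $g=g_k$ and $u=\Delta_k+\epsilon_k$. For $f\in\mathcal B_k$, define $h_f$ and $\chi_f$ as in Theorem 1(d), with $f$ in place of $\hat f_k$. We show that, for each $r\in\{u,2u,4u,\dots\}$ with $r\le4$, with probability $1-O(n^{-5})$,

$$\sup_{\chi_f\le r}|(P_n-P_0)h_f|\le Cur+o(1)\,r^2,\tag{18}$$

where the $o(1)$ is uniform in $k$ and $r$.

This suffices. Take a union bound over $k$ and $r$. If $\chi=\chi_{\hat f_k}>u$, use the value of $r$ in $[\chi,2\chi)$. Theorem 1(d), (3) and (11) then give $\chi^2\le Cu\chi+o(1)\chi^2$, so $\chi\le Cu$.

To prove (18), split $[0,1]$ into

$$W_1=\{\sin\theta_x<\lambda^{-2}\},\qquad W_2=\{g<a/4\}\setminus W_1,\qquad W=[0,1]\setminus(W_1\cup W_2).$$

As in (11), $P_0h_f^2\le Cr^2$. On $W_1$, inequalities (9) and (10) apply with $D=C\sqrt k\le Cnu^2$, and the contribution is at most $Cur$. Next, $P_0(W_2)\le4d_H^2(f_0,g)\le Cu^2$. Bernstein's inequality gives $P_n(W_2)\le Cu^2$ with the required probability, so $W_2$ contributes at most $Cu^2$.

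Let $Z=\sup_{\chi_f\le r}|(P_n-P_0)(h_f1_W)|$. We use symmetrization, the contraction principle and Bousquet's form of Talagrand's inequality (Boucheron, Lugosi and Massart, 2013, chapters 11 and 12). For functions bounded by one with second moments at most $Cr^2$, the last states that

$$Z\le2\,\mathbf EZ+C(r\sqrt{t/n}+t/n)$$

with probability at least $1-e^{-t}$. With $t=5\lambda\le nu^2$, it remains to bound $\mathbf EZ$.

At each point of $W$, $h_f$ is an $(8/a)$-Lipschitz function of $f-g$ that vanishes at zero. Hence, with independent random signs $\sigma_i$,

$$\mathbf EZ\le C\,\mathbf E\sup_{\chi_f\le r}\Big|\frac1n\sum_i\sigma_i1_W(X_i)(f-g)(X_i)\Big|.$$

Let $m=\lceil5\sqrt{k\lambda}\rceil$. By Lemma 1, $f-g$ is uniformly within $2n^{-4}$ of $\Pi_m$. For $q\in\Pi_m$, the sine expansion of $q\sin\theta$ gives $q(y)=\int K(x,y)q(x)\,dx$, where

$$K(x,y)=\frac{4S(\theta_x,\theta_y)}{\pi\sin\theta_y},\qquad S(\theta,\theta')=\sum_{j=1}^{m+1}\sin j\theta\,\sin j\theta'.$$

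Put $Y(x)=n^{-1}\sum_i\sigma_i1_W(X_i)K(x,X_i)$. The signed sum above equals $\int(f-g)Y+O(n^{-3})$. Both $f$ and $g$ are within Hellinger distance $Cr$ of $f_0$, so (3) gives

$$\mathbf EZ\le Cr\,\mathbf E\|Y\|_2+Cr^2\,\mathbf E\|Y\|_\infty+O(n^{-3}).$$

We have $|S|\le C\min(m,|\theta-\theta'|^{-1})$. For $y\in W$ we also have $\sin\theta_x/\sin\theta_y\le1+\lambda^2|\theta_x-\theta_y|$. Therefore

$$\mathbf E\|Y\|_2^2\le\frac Cn\iint S^2(1+\lambda^2|\theta-\theta'|)\,d\theta\,d\theta'\le\frac{C(m+\lambda^3)}n\le C\epsilon_k^2.$$

For fixed $x$, the summands of $nY(x)$ are bounded by $Cm\lambda^2$ and have variance at most $Cm\lambda^2$. Since $Y$ is a trigonometric polynomial of degree $m+1$ in $\theta_x$, its supremum is at most twice its maximum over a grid of $Cm$ angles. Bernstein's inequality gives

$$\mathbf E\|Y\|_\infty\le C\{(m\lambda^3/n)^{1/2}+m\lambda^3/n\},$$

which tends to zero uniformly for $k\le n^{2-\zeta}$. This proves (18). $\diamond$
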